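# DISTRIBUTED FIRST ORDER METHOD WITH IDLING NODES AND NEAR-OPTIMAL WORST CASE NUMBER OF ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $N$ nodes of a connected network seek the minimizer of the sum of their smooth, strongly convex costs. At each iteration, each node works independently with probability at least $p$, and otherwise neither computes nor communicates. Let $\kappa$ be the condition number of the costs, $\chi$ the inverse spectral gap of the Metropolis weights, and $\Delta$ the minimum degree. We give a first order method that, knowing these parameters, converges linearly to the exact solution on every such network. It reaches relative mean square error $\epsilon$ in

$$\widetilde O\Big(\Big[\sqrt{\kappa\chi}\Big(1+\frac1{p^2\Delta}\Big)+\frac1p\Big]\ln\frac1\epsilon\Big)$$

iterations. The method uses two exchanges per iteration and messages of unrestricted length. A constant number of vectors per message suffices if the network and the activations are announced in advance. On explicit networks, for high dimension and high accuracy, the bound is optimal up to logarithmic factors among span-type first and second order methods. There, if $\kappa\chi\ge\Delta$, the best idling schedule saves a factor $\sqrt\Delta$ in activations, up to logarithms.

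***Index Terms***— Distributed optimization, idling nodes, accelerated method, flooding time, convergence rate, lower bound.

## 1. INTRODUCTION

We study networks in which each node holds one summand of a convex objective and only a random subset of the nodes works at any iteration. This idling mechanism was introduced in [2]. Reference [1] applies it to a gradient method and a quasi Newton method, with activation probabilities $p_k=1-\delta^{k+1}$. Both methods converge linearly to a point within $O(\alpha)$ of the solution, where $\alpha$ is a step size. The convergence factor of the gradient method is essentially $1-\alpha\mu\ge1-1/\kappa$. Savings from idling appear in simulations, but neither [1] nor its extended version [3] quantifies them.

In this paper, we determine the best worst case rate under this mechanism, up to logarithmic factors, when message length is not restricted. Theorem 1 gives an accelerated rate of convergence to the exact solution, on every connected network and for every schedule bounded away from zero. Theorem 3 gives a lower bound for a class of methods that contains ours and both methods of [1]. The two bounds match on the networks of Section 5.

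Specifically, the rate changes its form at $p=\Delta^{-1/2}$. Above this value, and provided that $\kappa\chi\ge\Delta$, idling costs only logarithmic factors relative to $\sqrt{\kappa\chi}\ln(1/\epsilon)$, the optimal complexity when all nodes always work [4, 5]. Below it, the number of iterations grows as $1/p^2$. At the threshold, each node is activated $\widetilde O((\sqrt{\kappa\chi/\Delta}+1)\ln(1/\epsilon))$ times on average.

The closest earlier results are as follows. One can run an optimal synchronous method [4, 5] and wait until every link has been available before each step. This multiplies the number of iterations by about $1/p^2$. Methods for arbitrarily varying networks have complexity linear in the network condition number [6], and the square root has recently been recovered for slowly varying networks [7]. Accelerated asynchronous methods [8, 9] treat independently firing links, with rates that involve effective resistances. All these guarantees spend order $\sqrt\kappa$ or more updates per node to gain a constant factor in accuracy, which under idling takes $\sqrt\kappa/p$ iterations. The sampling method of [10] has complexity linear in $\kappa$. The method of [11] lets few nodes compute, but needs all nodes to communicate.

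Our main new ingredient is Theorem 2. It shows that, on every network, information passes between two working nodes in $\widetilde O(\sqrt\chi\,(1+1/(p^2\Delta)))$ iterations. This can be far less than the time $1/p$ for which a node sleeps. Latency under uncoordinated sleeping was studied for Poisson networks in [12], and flooding in dynamic graphs in [13]; we are not aware of an earlier bound of this form. We borrow from rumor spreading the ideas of counting informed nodes together with their boundary and of reversing time; see, e.g., [14]. The optimization recursion and its one-step analysis are those of minibatch Katyusha [15]. The hard costs are Nesterov's quadratic [16], split between nodes as in [4].

Section 2 states the model. Section 3 presents the method and its rate, and Section 4 the lower bound. Section 5 compares the two on an example, and Section 6 concludes. The proofs of the theorems are in Section 7.

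Throughout, $\|\cdot\|$ is the Euclidean norm and $\lambda_2(W)$ is the second largest eigenvalue of $W$. For node sets we write $W(\mathcal A,\mathcal B)=\sum_{i\in\mathcal A,j\in\mathcal B}W_{ij}$. The symbols $c,C$ denote positive absolute constants that may change between occurrences. The notation $\widetilde O$ hides a fixed power of $\ln(N\kappa\chi/p)$.

## 2. MODEL AND IDLING MECHANISM

**Optimization model.** The nodes $1,\dots,N$, $N\ge2$, solve

$$\text{minimize}\quad f(x):=\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

Only node $i$ can evaluate $f_i$ and its derivatives. As in [1], each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$ and $\mu>0$. We put $\kappa=L/\mu$ and denote the solution by $x^\star$.

**Network model.** The graph $\mathcal G=(\mathcal V,E)$ is simple, undirected and connected, and $\Omega_i$ is the set of neighbors of $i$. The weight matrix $W$ is symmetric, stochastic and positive definite, and its positive off-diagonal entries correspond to the edges. Let $\chi=1/(1-\lambda_2(W))$. Let $\Delta$ be a positive integer such that

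$$|\Omega_i|\ge\Delta\quad\text{and}\quad W_{ij}\le1/\Delta\qquad\text{for all }i\ne j. \tag{2}$$

The value $\Delta=1$ is always admissible. For the Metropolis weights $W_{ij}=1/(1+2\max\{|\Omega_i|,|\Omega_j|\})$ used in [1], we can take the minimum degree.

**Time model and idling mechanism.** The nodes share an iteration counter $k=0,1,\dots$ Node $i$ is active at iteration $k$ if $z_i^{(k)}=1$. The $z_i^{(k)}$ are independent Bernoulli variables with known deterministic means $p_k$. An idle node keeps its memory but does not compute, send or receive. As in the second order method of [1], an iteration contains two exchanges between active neighbors, and nodes may compute between them. Messages may have any length unless stated otherwise. The estimate of node $i$ after $k$ iterations is $x_i^{(k)}$. Following [1], we measure cost by the number of activations per node.

## 3. DISTRIBUTED FIRST ORDER METHOD

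Assume that $p_k\ge p>0$ for all $k$. For the schedule of [1], one can take $p=1-\delta$. Each node ignores an activation with probability $1-p/p_k$, so we may suppose that $p_k=p$. For sufficiently large absolute constants $C_0,C_1$, set

$$\Lambda=\Big\lceil C_0\ln\frac{N\kappa\chi}p\Big\rceil,\qquad T=\Big\lceil C_1\Lambda^3\sqrt\chi\Big(1+\frac1{p^2\Delta}\Big)\Big\rceil,$$

$$m=\Big\lceil\frac\Lambda{pT}\Big\rceil,\quad n=m\Big\lceil\frac{64\sqrt\kappa}m\Big\rceil,\quad q=1-(1-p)^T,\quad\theta=\frac1{2\sqrt\kappa},\quad\sigma=\frac1{2m}.$$

Time is divided into epochs, and each epoch into phases. A *short phase* has a working part of $T$ iterations, and a *long phase* has a working part of $mT$ iterations. Both end with $T$ further iterations. A node *acts* in a phase at its first activation in the working part, if there is one, between the two exchanges.

To *post* a record is to send it in the second exchange, labeled by node and phase. In every exchange, active nodes also forward all records of the current epoch that they hold. An acting node reconstructs the variables below from these records, treating missing terms as zero. It posts nothing if it lacks $\hat x$.

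**Algorithm 1** (one epoch)

All nodes know $N,\mu,L,\chi,\Delta$ and $p$.

(1) In a long phase, node 1 posts its estimate $\hat x$. Each node adopts $\hat x$ as its estimate on receipt. Set $y_0=v_0=\hat x$ and $t=0$.

(2) If $m$ divides $t$, set $w=\hat x$ for $t=0$ and $w=\frac1m\sum_{l=t-m+1}^ty_l$ for $t>0$, and run a long phase in which each node $i$ posts $\nabla f_i(w)$.

(3) Set $u_t=\theta v_t+\sigma w+(1-\theta-\sigma)y_t$. In a short phase, each acting node $i$ posts $\nabla f_i(u_t)-\nabla f_i(w)$. With $\mathcal S_t$ the set of these nodes, define

$$\begin{aligned}g_t&=\frac1N\nabla f(w)+\frac1{qN}\sum_{i\in\mathcal S_t}\big(\nabla f_i(u_t)-\nabla f_i(w)\big),\\ y_{t+1}&=u_t-\frac{g_t}L,\qquad v_{t+1}=v_t-\frac{g_t}{\theta L}.\end{aligned} \tag{3}$$

(4) Increase $t$ by one. If $t<n$, return to step (2).

(5) In a long phase, each node $i$ posts $\bar y=\frac1n\sum_{t=1}^ny_t$ and $f_i(\bar y)-f_i(\hat x)$.

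(6) In a long phase, node 1 replaces its estimate by $\bar y$ if it holds $N$ records from step (5), all with the same $\bar y$, and their differences have a negative sum.

A short phase does not wait for any particular node. Whichever nodes are awake continue the recursion, and the gradients at $w$ control the resulting variance. Step (6) ensures that a late record can waste an epoch but cannot worsen the estimate of node 1. Each activation involves at most two gradient or function evaluations.

**Theorem 1** *Under the model of Section 2, let $p_k\ge p$, and let the initial estimates be arbitrary, with $R=\max_i\|x_i^{(0)}-x^\star\|$. An epoch of Algorithm 1 lasts*

$$K\le C\Big[\Lambda^3\sqrt{\kappa\chi}\Big(1+\frac1{p^2\Delta}\Big)+\frac\Lambda p\Big]$$

*iterations, and for all $k$,*

$$\mathbb E\Big[\max_i\|x_i^{(k)}-x^\star\|^2\Big]\le4\kappa R^2\,(5/8)^{\lfloor k/K\rfloor}. \tag{4}$$

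*All estimates also converge to $x^\star$ almost surely at a linear rate. If $\mathcal G$ and the activations used are known to all nodes in advance, the same conclusions hold for a variant in which an active node sends $O(1)$ vectors of $\mathbb R^d$ per exchange.*

Compared with the theorems of [1], the limit is $x^\star$ itself, $p_k$ need not tend to one, and the dependence on $\kappa$ is accelerated. In [1] the nodes generate their own activations, so they can make them known in advance, for example by drawing them from shared randomness.

Theorem 1 rests on the following result, which does not involve the costs.

**Theorem 2** *Let $p_k=p$, and let active nodes forward a record to all active neighbors once per iteration. Fix nodes $i_0,i_1$ and iterations $k_0$ and $k_1\ge k_0+T$, and condition on $z_{i_0}^{(k_0)}=z_{i_1}^{(k_1)}=1$. A record held by $i_0$ before the exchange at $k_0$ is held by $i_1$ after the exchange at $k_1$ with probability at least $1-e^{-c\Lambda}$. The constant $c$ does not depend on $C_0$.*

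A given link is available only once in $1/p^2$ iterations, and a network satisfying (2) may contain bridges and cut vertices. Theorem 2 shows that $\sqrt\chi$ already accounts for all such bottlenecks when $p\ge\Delta^{-1/2}$.

## 4. LOWER BOUND FOR FIRST AND SECOND ORDER METHODS

In a *span method*, each node stores vectors, initially only $0$, and its estimate is one of them. An active node may send any stored vectors in the two exchanges. It may also perform the following operations any number of times:

- form a linear combination of stored vectors;
- evaluate its own gradient at a stored vector;
- multiply a stored vector by a diagonal matrix, or by a function of its own Hessian such as $(\alpha\nabla^2f_i+\beta I)^{-1}$.

All choices may depend on the entire activation sequence, including its future. When started from zero, Algorithm 1 and both methods of [1] are span methods.

Let $b$ be the largest number of nodes in a ball of radius two in $\mathcal G$, and put

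$$J_k=\min\Big\{k,\ \ln(2N)+\sum_{t<k}\ln(1+6bp_t^2)\Big\}.$$

**Theorem 3** *Let $\kappa\ge2$ and let $(p_k)$ be any schedule. Suppose that $\mathcal G$ has two node sets of equal size, at least $N/4$ each, at distance $h\ge1$. For every $k$ there are quadratic costs as in Section 2, with $d=4k+2$ and $x^\star\neq0$, such that every span method satisfies, at every node $i$,*

$$\frac{\mathbb E\|x_i^{(k)}-x^\star\|^2}{\|x^\star\|^2}\ge\max\Big\{\frac14\exp\Big(-\frac8{\sqrt\kappa}\Big(1+\frac{2J_k}h\Big)\Big),\ \prod_{t<k}(1-p_t)\Big\}. \tag{5}$$

Theorem 3 applies in particular to increasing schedules, so it lets us compare them with constant ones.

## 5. EXAMPLE

Let $\Delta$ be even and let $g$ be a multiple of four. Place $g$ groups of $\Delta/2$ nodes on a ring, and join all pairs of nodes in consecutive groups. Give each edge weight $1/(4\Delta)$, so that $W_{ii}=3/4$. Then (2) holds, $b\le5\Delta/2$, and

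$$\chi=2/\sin^2(\pi/g)\in[g^2/5,\ g^2/2].$$

Two opposite quarters of the ring are at distance $h>g/4\ge\sqrt\chi/3$. Up to constant factors, these networks realize all values of $\Delta$ and $\chi$.

Let $\kappa\ge2$. Suppose that a span method guarantees relative mean square error $\epsilon\le N^{-C}$ after $k$ iterations, for all admissible costs in all dimensions. By (5),

$$J_k-\ln(2N)\ge c\sqrt{\kappa\chi}\,\ln(1/\epsilon). \tag{6}$$

**Iterations.** For $p_k=p$ we have $J_k\le\ln(2N)+15k\min\{1,p^2\Delta\}$. For $p\le1/2$, the second term of (5) also gives $k\ge\ln(1/\epsilon)/(2p)$. Hence

$$k\ge c\Big[\sqrt{\kappa\chi}\Big(1+\frac1{p^2\Delta}\Big)+\frac1p\Big]\ln\frac1\epsilon,$$

which matches Theorem 1 up to logarithmic factors for every $p$.

**Activations.** If all nodes always work, (6) and $J_k\le k$ force $c\sqrt{\kappa\chi}\ln(1/\epsilon)$ activations per node. For an arbitrary schedule, (6) and $\ln(1+x)\le\sqrt x$ give

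$$\sum_{t<k}p_t\ge c\sqrt{\kappa\chi/\Delta}\,\ln(1/\epsilon).$$

When $\kappa\chi\ge\Delta$, Algorithm 1 with $p_k=\Delta^{-1/2}$ attains this cost up to logarithms. Thus the best saving on these networks is a factor $\sqrt\Delta$, up to logarithms, and a constant schedule achieves it.

## 6. CONCLUSION

Under independent idling, we obtained exact linear convergence on every connected network. The number of iterations is optimal in the worst case among span methods, up to logarithms. The bounds locate the activation probability below which idling must slow the rate, and they quantify the possible savings. We have not tried to minimize the logarithmic factors. Our guarantee for short messages requires advance knowledge of the network and the activations.

## 7. PROOFS

### 7.1. Proof of Theorem 2

Take $k_0=0$. Until Step 5, all times are at most $2T$. We discard events of probability at most $e^{-c\Lambda}$ each, and "w.h.p." means outside these events. Their number is polynomial in $N$ and $T$. Choosing $C_0$ last, their union has probability at most $e^{-c\Lambda/2}$.

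We use one concentration inequality. Let $Y_1,Y_2,\ldots\in[0,B]$ be adapted, with conditional means $\bar Y_l$. Then w.h.p. all partial sums satisfy

$$\sum\bar Y_l\le2\sum Y_l+2B\Lambda,\qquad\sum Y_l\le2\sum\bar Y_l+B\Lambda. \tag{7}$$

Indeed, $\exp(\sum(\bar Y_l/2-Y_l)/B)$ and $\exp(\sum(Y_l-2\bar Y_l)/B)$ are supermartingales, and the maximal inequality applies.

Delivery is monotone in the activations. Replacing $p$ by $\min\{p,\Delta^{-1/2}\}$, it therefore suffices to prove delivery within $C\Lambda^3\sqrt\chi/(p^2\Delta)$ iterations when $p^2\Delta\le1$.

The diameter of $\mathcal G$ is at most $C\sqrt\chi\ln(2N)$, by the argument of [17]. A scaled Chebyshev polynomial $P$ of that degree has $P(1)=1$ and $|P|<1/N$ on $[0,1-1/\chi]$, so all entries of $P(W)$ are positive. Each link of a shortest path is crossed within $\lceil\Lambda/p^2\rceil$ iterations w.h.p. This settles the case $\Delta<256\Lambda$.

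Assume now that $\Delta\ge256\Lambda$, so that $p\le1/16$. Put

$$r=\lceil\min\{\Delta/256,\ \Lambda/p\}\rceil,\qquad\ell=\lceil256\Lambda/(p^2\Delta)\rceil\ge256\Lambda.$$

Checking the two cases of the minimum gives, for all $\tau\ge\ell$,

$$\Lambda\le r\le\frac\Delta2,\quad pr\le2\Lambda,\quad p\Delta\le16r,\quad\ell pr\ge16\Lambda,\quad\tau p^2r\ge\Lambda\min\{1,\tau p\}. \tag{8}$$

Let $\mathcal I_k$ be the set of *informed* nodes, which hold the record before iteration $k$. A node is *covered* if it is informed or has at least $r$ informed neighbors. Fix sets $O_i\subseteq\Omega_i$ of size $\Delta$. An uncovered node $j$ is *deep* if more than $\Delta/2$ nodes of $O_j$ are uncovered. The covered set $\mathcal A_k$ increases with $k$, and the deep set $\mathcal U_k$ decreases.

For $j\in\Omega_i$, let $a_{ij}=\frac12(\Delta W_{ij}+\mathbf 1\{j\in O_i\})$, and let $a_{ij}=0$ otherwise. Then $a_{ij}\le1$ and $\sum_ja_{ij}\le\Delta$. Define

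$$\omega_k(j)=\sum_{i\in\mathcal I_k}a_{ij},\qquad X_k=\sum_{j\notin\mathcal A_k}\omega_k(j),\qquad M_k=r|\mathcal A_k|+X_k.$$

Since $\omega_k(j)<r$ outside $\mathcal A_k$, the sequence $M_k$ is nondecreasing, and $1\le M_k\le N^2$. We will bound the Dirichlet form of the covering times by $M$, and then apply the spectral gap inequality.

**Step 1: one time window.** Consider iterations $s,\dots,s+\tau-1$, where $s\ge1$ and $\tau\ge\ell$. Condition on the past and write $n_j=|\Omega_j\cap\mathcal I_s|$. In each iteration, $j$ has an active neighbor in $\mathcal I_s$ with probability at least $\frac12\min\{1,pn_j\}$. Hence, w.h.p.,

$$\min\{\tau p,\ \tau p^2n_j\}\ge\Lambda\quad\Longrightarrow\quad j\in\mathcal I_{s+\tau}. \tag{9}$$

Call $j\notin\mathcal I_s$ eligible if $\tau\min\{1,pn_j\}\ge8\Lambda$. Set $\pi_j=1$ on $\mathcal I_s$, set $\pi_j=\frac1{16}\min\{1,\tau p,\tau p^2n_j\}$ for eligible $j$, and set $\pi_j=0$ otherwise. There are conditionally independent Bernoulli variables $\xi_j$ with means $\pi_j$ such that, w.h.p., $\xi_j=1$ implies $j\in\mathcal I_{s+\tau}$.

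To construct them, reveal the activations of $\mathcal I_s$ in the window. By (7), each eligible $j$ has an active neighbor in $\mathcal I_s$ during at least $\frac\tau8\min\{1,pn_j\}$ iterations, w.h.p. The events that $j$ is active in one of its own such iterations are independent across $j$, with probabilities at least $\pi_j$. Thin them with independent coins to get probabilities exactly $\pi_j$. If the count for $j$ is too small, use an independent coin for $\xi_j$.

By (8), uninformed covered nodes are eligible, and

$$\pi_j\ge\tfrac1{16}\min\{1,\tau p\}\qquad\text{for }j\in\mathcal A_s. \tag{10}$$

Take $\tau=\ell$. If a node has at least $\Delta/2$ covered neighbors, the sum of their $\xi$'s has mean at least $8\min\{\Delta/256,\Lambda/p\}$. By (7), this sum is at least $r$ w.h.p. Therefore

$$j\notin\mathcal U_s\quad\Longrightarrow\quad j\in\mathcal A_{s+\ell}\qquad(s\ge1). \tag{11}$$

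**Step 2: the sum of the $X_k$.** We show that, w.h.p., for all $t$,

$$\Sigma_t:=\sum_{k=1}^{t-1}X_k\le C\ell\big(M_{t+\ell}+\Delta(\Lambda+p\Delta)\big). \tag{12}$$

By (11), a node is uncovered and not deep for at most $\ell$ iterations. Such terms contribute at most $\ell r|\mathcal A_{t+\ell}|\le\ell M_{t+\ell}$.

For $j\in\mathcal U_k$, let $Y_k(j)=\sum_{i\in\mathcal I_k}a_{ij}z_i^{(k)}$. By (7) and (8), $Y_k(j)\le5\Lambda$ w.h.p. Let $P_t$ count the pairs $(k,j)$ with $1\le k<t$, $j\in\mathcal U_k$ and $Y_k(j)>0$. Each $z_i^{(k)}$ contributes at most $\Delta$ to $\sum_jY_k(j)$, so (7) gives

$$p\sum_{k=1}^{t-1}\sum_{j\in\mathcal U_k}\omega_k(j)\le10\Lambda P_t+2\Delta\Lambda. \tag{13}$$

To bound $P_t$, reveal in iteration $k$ first the activations of $\mathcal I_k$. Then treat the pairs $(k,j)$ one at a time, adding $j$ to the informed set if $z_j^{(k)}=1$. Call a pair *live* if $j$ is still deep for the current informed set when its turn comes. If the pair is not live, then $j\in\mathcal U_k\setminus\mathcal U_{k+1}$. By (11), there are at most $|\mathcal A_{t+\ell}|$ such pairs.

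A live pair *succeeds*, meaning $z_j^{(k)}=1$, with conditional probability $p$. At each success, mark the nodes of $O_j$ that were uncovered just before it. This makes more than $\Delta/2$ marks. Each mark gives a node a new informed neighbor, so no node gets more than $r$ marks. A node $l\notin\mathcal A_t$ gets at most $2\omega_t(l)$ marks. There are thus at most $2M_t$ marks, and at most $4M_t/\Delta$ successes. By (7),

$$P_t\le|\mathcal A_{t+\ell}|+\frac{8M_t}{p\Delta}+\frac{2\Lambda}p.$$

Substituting in (13), and using $\Lambda/p\le\ell r$ and $\Lambda/p^2\le\ell\Delta$, proves (12).

Write $G_t=M_{t+\ell}/r+\Delta$. We need two consequences of (12):

$$\Sigma_t\le C\ell rG_t,\qquad\Sigma_t\le C\Lambda\ell M_{t+\ell}. \tag{14}$$

The first follows from $\Lambda+p\Delta\le17r$. For the second, choose $\min\{r,|\mathcal I_1|\}$ nodes of $\mathcal I_1$. Each sends total $a$-weight at least $\Delta/2$, and no node receives more than $r$ from them. Hence $M_1\ge\frac\Delta2\min\{r,|\mathcal I_1|\}$. Since $i_0$ is active at iteration $0$, (7) gives $p\Delta\le2|\mathcal I_1|+2\Lambda$. Together with $\Lambda+p\Delta\le17r$, this yields $\Delta(\Lambda+p\Delta)\le C\Lambda M_1$, as required.

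**Step 3: links that are crossed slowly.** Fix $\tau\in\{\ell,2\ell,4\ell,\dots\}$, and let $s$ range over the positive multiples of $\tau$. Put

$$Q_\tau(t)=\sum_{s+4\tau\le t}W(\mathcal A_s,\ \mathcal V\setminus\mathcal A_{s+4\tau}).$$

We claim that, w.h.p., for all $t$,

$$\tau^2Q_\tau(t)\le C\Lambda\ell^2G_t,\qquad\text{and}\qquad Q_\tau(t)=0\ \text{ if }\tau>\ell\Delta. \tag{15}$$

For the window starting at $s$, take the variables of Step 1 and set $Z_j^s=\sum_ia_{ij}\xi_i$ and $\bar Z_j^s=\sum_ia_{ij}\pi_i$. Call $j\notin\mathcal A_s$ *light* in this window if $\bar Z_j^s<4\Lambda$. This property is determined at time $s$.

By (7), light nodes have $Z_j^s\le9\Lambda$, and the other uncovered nodes have $\bar Z_j^s\le4Z_j^s$. Applying (7) to the $\xi_i$ of successive windows, with $B=\Delta$, also gives

$$\sum_{s+2\tau\le t}\ \sum_{j\text{ light}}\bar Z_j^s\le2\sum_{s+2\tau\le t}\ \sum_{j\text{ light}}Z_j^s+2\Delta\Lambda.$$

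A node belongs to $\mathcal A_{s+2\tau}\setminus\mathcal A_s$ for at most two values of $s$. If instead $j\notin\mathcal A_{s+2\tau}$, then $j$ is uncovered and $Z_j^s\le\omega_k(j)$ for all $k\in[s+\tau,s+2\tau)$. These time intervals are disjoint for different $s$. Combining these facts with (14),

$$\sum_{s+2\tau\le t}\ \sum_{j\notin\mathcal A_{s+2\tau}}\bar Z_j^s\le\frac{4\Sigma_t}\tau+36\Lambda|\mathcal A_t|+2\Delta\Lambda\le\frac C\tau(\ell r+\Lambda\tau)G_t. \tag{16}$$

*Case $\tau\le8\Lambda/p$.* By (10), $\pi_i\ge\tau p/(128\Lambda)$ on $\mathcal A_s$. Since $a_{ij}\ge\Delta W_{ij}/2$ for $i\neq j$, the left side of (16) is at least $c\tau p\Delta Q_\tau(t)/\Lambda$. Thus

$$\tau^2Q_\tau(t)\le\frac{C\Lambda}{p\Delta}(\ell r+\Lambda\tau)G_t\le C\Lambda\ell^2G_t,$$

because $r/(p\Delta)$, $\tau/(p\Delta)$ and $\Lambda$ are all at most $\ell$. In this case $\tau\le\ell\Delta$.

*Case $\tau>8\Lambda/p$.* For $s\ge2\tau$, (8) and (9) give $\mathcal A_{s-\tau}\subseteq\mathcal I_s$. Let $j\notin\mathcal A_{s+3\tau}$. For the window starting at $s$, (2) and (9) give

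$$\Delta W(\mathcal A_{s-\tau},\{j\})\le n_j<\Lambda/(\tau p^2).$$

If $\tau>\ell\Delta$, then $n_j=0$, and so $Q_\tau(t)=0$. Otherwise, since $j$ is eligible whenever $n_j\ge1$,

$$\pi_j\ge\frac{\tau p^2n_j}{16\Lambda}\ge\frac\tau\ell\,W(\mathcal A_{s-\tau},\{j\}).$$

By (11), $j$ is deep at time $s+2\tau$, so $\sum_{l\notin\mathcal A_{s+2\tau}}a_{jl}\ge\Delta/4$. The left side of (16) is therefore at least $\tau\Delta Q_\tau(t)/(4\ell)$. This gives

$$\tau^2Q_\tau(t)\le\frac{C\ell}\Delta(\ell r+\Lambda\tau)G_t\le C\Lambda\ell^2G_t,$$

and (15) is proved.

**Step 4: covering most nodes.** Let $1\le t_0<t$, and let $\psi_j$ be the first time at which $j$ is covered, truncated to $[t_0,t]$. Edges with $|\psi_i-\psi_j|<5\ell$ contribute at most $25\ell^2|\mathcal A_t|$ to

$$\mathcal D=\sum_{\{i,j\}\in E}W_{ij}(\psi_i-\psi_j)^2,$$

since every edge with a nonzero term has an endpoint in $\mathcal A_t$. If $5\tau\le\psi_j-\psi_i<10\tau$, the edge is counted in $Q_\tau(t)$: take for $s$ the first multiple of $\tau$ that is at least $\psi_i$. By (15), at most $1+\log_2N$ values of $\tau$ occur, so $\mathcal D\le C\Lambda^2\ell^2G_t$.

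The definition of $\chi$ gives $\mathcal D\ge\frac1{\chi N}\sum_{i<j}(\psi_i-\psi_j)^2$. Hence

$$(t-t_0)^2\,|\mathcal A_{t_0}|\,(N-|\mathcal A_t|)\le C\Lambda^2\ell^2\chi NG_t. \tag{17}$$

Let $H=\lceil C_2\Lambda\ell\sqrt\chi\rceil$, with $C_2$ a large absolute constant. Since $1\le M_k\le N^2$, there is a $k$ with $1\le k\le C\Lambda H$ and $M_{k+3H}\le2M_k$. The second bound in (14) then gives a time $t_0\in[k,k+H)$ with $X_{t_0}\le M_k/8$. Consequently,

$$r|\mathcal A_{t_0}|\ge\tfrac78M_k\ge7X_{t_0}. \tag{18}$$

We also have $|\mathcal A_{t_0}|\ge\Delta/2$. Suppose not. Each informed node then sends $a$-weight at least $\Delta/4$ outside $\mathcal A_{t_0}$, so $X_{t_0}\ge\Delta|\mathcal I_{t_0}|/4$. Moreover, $r|\mathcal A_{t_0}|\le\Delta|\mathcal I_{t_0}|/2$. This is immediate if $|\mathcal I_{t_0}|\ge r$, and otherwise $\mathcal A_{t_0}=\mathcal I_{t_0}$ and $r\le\Delta/2$. Thus $r|\mathcal A_{t_0}|\le2X_{t_0}$, contradicting (18).

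For $t=t_0+H$ we obtain $G_t\le2M_k/r+\Delta\le5|\mathcal A_{t_0}|$. With $C_2$ large, (17) gives $N-|\mathcal A_t|\le N/4$. So, w.h.p., $|\mathcal A_{T'}|\ge3N/4$ at a deterministic time

$$T'\le C\Lambda H\le C\Lambda^3\sqrt\chi/(p^2\Delta).$$

**Step 5: reversing time.** Choose $C_1$ so that $T\ge2(T'+\ell)$. Run the same process from $i_1$ through iterations $k_1,k_1-1,\dots$ For $T'+\ell$ steps, the two processes use disjoint iterations and are independent. After $T'$ steps, at least $N/2$ nodes are covered in both, w.h.p.

Apply Step 1 with $\tau=\ell$ to each process, obtaining variables $\xi_j$ and $\xi'_j$. The products $\xi_j\xi'_j$ are conditionally independent. By (10), their means sum to at least $\frac N{512}\min\{1,\ell^2p^2\}\ge\Lambda/2$. Thus, w.h.p., some node is informed in both processes. This node receives the record during the first $T'+\ell$ iterations, and the last $T'+\ell$ iterations carry it from there to $i_1$. ∎

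### 7.2. Proof of Theorem 1

An epoch has $n$ short phases and $n/m+3$ long phases. Its length is therefore $K\le10nT\le C(\sqrt\kappa T+\Lambda/p)$.

Call an epoch *regular* if both of the following hold:

- every node acts in every long phase;
- delivery as in Theorem 2 succeeds between any two activations in the epoch that are at least $T$ iterations apart.

The probability of an irregular epoch is at most $NKe^{-\Lambda}+N^2K^2e^{-c\Lambda}$, which is at most $1/4$ for large $C_0$. In a regular epoch, every acting node holds all records of earlier phases. The nodes then execute (3) exactly.

We analyze the exact recursion (3) given $\hat x$, without conditioning on regularity. The sets $\mathcal S_t$ are independent, and each contains each node independently with probability $q$. Put $F=f/N$, $\Phi(x)=F(x)-F(x^\star)$, and

$$D_t=F(w)-F(u_t)-\langle\nabla F(u_t),w-u_t\rangle.$$

Let $\mathbb E_t$ denote expectation given $\mathcal S_0,\dots,\mathcal S_{t-1}$. Then $\mathbb E_tg_t=\nabla F(u_t)$. Smoothness and convexity give $\|\nabla f_i(w)-\nabla f_i(u)\|^2\le2L(f_i(w)-f_i(u)-\langle\nabla f_i(u),w-u\rangle)$. So the variance $V_t$ of $g_t$ satisfies

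$$V_t\le2L\nu D_t,\qquad\nu:=\frac{1-q}{qN}\le\frac1{pTN}.$$

Since $\Delta\le N$, we have $pT\sqrt N\ge16\Lambda$ for $C_1\ge8$. Hence $m\nu\le\frac1{pTN}+\frac\Lambda{p^2T^2N}\le\frac14$, and so $V_t\le L\sigma D_t$.

Let $\Psi_t=\frac{L\theta^2}2\|v_t-x^\star\|^2$. By smoothness and by expanding the square,

$$\mathbb E_t\Phi(y_{t+1})\le\Phi(u_t)+\frac{V_t-\|\nabla F(u_t)\|^2}{2L},$$

$$\mathbb E_t\Psi_{t+1}=\Psi_t+\theta\langle\nabla F(u_t),x^\star-v_t\rangle+\frac{V_t+\|\nabla F(u_t)\|^2}{2L}.$$

Add these relations and substitute

$$\theta(x^\star-v_t)=\theta(x^\star-u_t)+\sigma(w-u_t)+(1-\theta-\sigma)(y_t-u_t).$$

Use convexity for the first and third terms. The second term produces $-\sigma D_t$, which absorbs $V_t/L$. The result is

$$\mathbb E_t[\Phi(y_{t+1})+\Psi_{t+1}]\le\sigma\Phi(w)+(1-\theta-\sigma)\Phi(y_t)+\Psi_t.$$

Sum over $t$, and write $S=\sum_{t=1}^n\mathbb E\Phi(y_t)$. Convexity at the points $w$ and the bound $\Psi_0\le\Phi(\hat x)/4$ give

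$$S\le\sigma\big(m\Phi(\hat x)+S\big)+(1-\theta-\sigma)\big(\Phi(\hat x)+S\big)+\tfrac14\Phi(\hat x).$$

Thus $\theta S\le2\Phi(\hat x)$, and $\mathbb E\Phi(\bar y)\le S/n\le\Phi(\hat x)/16$. By Markov's inequality, $\Phi(\bar y)\le\Phi(\hat x)/4$ with probability at least $3/4$.

Call an epoch *good* if it is regular and this last inequality holds. Given the past, an epoch is good with probability at least $1/2$. By step (6), the value of $\Phi$ at node 1 never increases, and a good epoch divides it by at least four. In a good epoch, every node also adopts $\hat x$. If $\gamma$ good epochs are completed by iteration $k$, it follows that

$$\max_i\|x_i^{(k)}-x^\star\|^2\le4^{1-\gamma}\kappa R^2.$$

This also holds for $\gamma=0$. Since $\mathbb E4^{-\gamma}\le(5/8)^{\lfloor k/K\rfloor}$, we obtain (4). Markov's inequality and the Borel–Cantelli lemma give almost sure linear convergence.

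Finally, suppose that the graph and the activations are known in advance. Insert a short phase after each phase, which at most doubles $K$. Its first acting node, with ties broken by index, is the *collector*. Add the existence of all collectors to the definition of a regular epoch. Each fails to exist with probability $(1-p)^{NT}\le e^{-\Lambda}$. The nodes can now recognize irregular epochs and skip them.

The algorithm needs only sums of the posted gradients and differences. Consider the directed graph of (node, exchange) pairs, with arcs for waiting and for available transmissions. In a regular epoch, each posting node has a path to the next collector. At every other vertex with such a path, choose one outgoing arc that begins such a path. The chosen arcs form a tree directed toward the collector. Nodes move partial sums along this tree and add those that meet, so the collector receives the exact sum.

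The collector updates the state and floods it. The state consists of $\hat x,y_t,v_t,w,\nabla F(w)$, two running sums of the $y_t$, and the sum of differences from step (5). Nodes forward only the most recent state that they know, which by regularity reaches every node that next needs it. The recursion is unchanged, and each active node sends $O(1)$ vectors per exchange. ∎

### 7.3. Proof of Theorem 3

Let the two sets be $\mathcal V_0$ and $\mathcal V_1$, each of size $N_0\ge N/4$. Define $\rho\in(0,1)$ by

$$\frac{(1-\rho)^2}\rho=\frac{2N}{N_0(\kappa-1)}\le\frac{16}\kappa.$$

Then $\ln(1/\rho)\le(1-\rho)/\sqrt\rho\le4/\sqrt\kappa$.

Write $x[l]$ for the coordinates of $x$, with the convention $x[0]=1$. Put $\varphi_l(x)=(x[l]-x[l+1])^2$ for $0\le l<d$, and $\varphi_d(x)=(1-\rho)x[d]^2$. For $i\in\mathcal V_a$, $a\in\{0,1\}$, let

$$f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\sum_{l\equiv a\ (\mathrm{mod}\ 2)}\varphi_l(x).$$

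For all other nodes, let $f_i(x)=\frac\mu2\|x\|^2$. Each Hessian is block diagonal, with blocks of size at most two and eigenvalues in $[\mu,L]$. Substitution in $\nabla f=0$ shows that $x^\star[l]=\rho^l$.

The *level* of a node is the largest index of a nonzero coordinate among its stored vectors, and is initially zero. By the block structure, a local operation can raise the level from $l$ only to $l+1$, and only at a node of $\mathcal V_{l\bmod2}$. Reaching level $l$ therefore requires a chronological walk along available links that crosses between the two sets $l-1$ times. Such a walk uses at least $(l-1)h$ links, and so moves during at least $(l-1)h/2$ iterations.

We bound the number of iterations in which a walk can move. Encode a walk by its starting node and, for each such iteration, a witness and one bit. The witness is the new position if the position changes, and the intermediate node if the walk goes out and back. The bit distinguishes these cases.

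There are at most $2b$ choices per iteration. Each requires two specified distinct nodes to be active, which has probability $p_t^2$, independently across iterations. Give weight $e^J$ to a code with $J$ moves. The expected total weight of the feasible codes is at most

$$N\prod_{t<k}(1+2ebp_t^2)\le N\prod_{t<k}(1+6bp_t^2).$$

By Markov's inequality, with probability at least $1/2$ no walk moves in more than $J_k$ iterations. On this event, all levels are at most $l_0=\lfloor1+2J_k/h\rfloor\le d/2$. Therefore

$$\|x_i^{(k)}-x^\star\|^2\ge\sum_{l=l_0+1}^d\rho^{2l}\ge\tfrac12\rho^{2l_0}\|x^\star\|^2,$$

which gives the first term of (5). With probability $\prod_{t<k}(1-p_t)$, node $i$ has never been active and its estimate is still zero. This gives the second term. ∎
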